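# A Sharp Sensor Threshold for Generic Exact Spectrum Cartography with an Untrained Softplus Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Spectrum cartography* (SC) reconstructs a radio map over space and frequency from a few sensors. A recent training-free method represents the spatial fields of all $R$ emitters by one *untrained neural network* (UNN). It works with far fewer sensors than weights, but its error bound does not say when the sensors determine the map. We answer this question for a softplus version of that deep convolutional decoder, without biases or normalization. With $p$ weights, $d$ latent variables per emitter and $K$ frequency bins, the threshold is
$$N_\star=R+\frac{p-1+Rd}{\min\{R,K\}}.$$
Suppose that more than $N_\star$ noiseless sensors satisfy an explicit spreading condition. Then, for almost every parameter vector, they determine the whole map, every emitter and all weights, up to trivial symmetries. For architectures that admit such a layout, no layout with fewer than $N_\star$ sensors determines a generic map.

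## I. Introduction

This paper studies how many sensors are needed for *spectrum cartography* (SC), the task of completing a spatio-spectral power map from sparse measurements. The task needs a structural prior. Early methods used smoothness, sparsity or low rank [2], [3]. Later ones used *deep generative models* (DGMs) trained on simulated or recorded maps [4]–[6].

Timilsina, Shrestha, Cheng and Fu [1] removed the training stage. They generate the spatial field of every emitter with the same untrained convolutional decoder, and fit its weights to the sensor readings alone. In one experiment, about 200 sensors support a decoder with more than 1000 weights. They attribute this efficiency to factorization and weight sharing.

The available theory does not explain it. The error bound in [1] decays like $N^{-1/4}$ in the number $N$ of sensors and worsens as emitters are added. It also stays positive when the model and the readings are exact. Two basic questions remain. How many sensors determine the map? How many of them are the price of having no training data?

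**Contributions.** We answer both questions for a softplus decoder without biases or normalization, for noiseless readings and for generic maps in its range.

- On any *well-spread* layout (Definition 1), $N>N_\star$ sensors determine the entire map and all its factors. Uniqueness is global, with no restriction on the competing weights. Any $K\ge1$ is allowed, so emitters may outnumber frequency bins.
- If such a layout exists, every layout with $N<N_\star$ fails. For $R\le K$, the weights thus cost $(p-1)/R$ sensors, which *decreases* as emitters are added.
- Random layouts attain the threshold in a range of decoder sizes. At the sizes used in [1], with six emitters, 194 suitably placed sensors suffice and 193 never do.

These are identifiability results. We do not claim that an efficient algorithm finds the solution.

## II. Problem Statement and Background

The region is a square grid of pixels. With $R$ emitters and $K$ frequency bins, the radio map is the tensor
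$$\underline X=\sum_{r=1}^R S_r\circ c_r ,$$
where $S_r$ is the *spatial loss field* (SLF) of emitter $r$ and $c_r\in\mathbb R^K$ is its *power spectral density* (PSD). Sensors occupy a set $\Omega$ of $N$ pixels, and each observes all $K$ bins. The readings form the matrix
$$Y=SC^\top ,\qquad S=(S_r(x))_{x\in\Omega,\,r\in[R]},\qquad C=[c_1,\dots,c_R].$$
The goal is to recover $\underline X$ from $Y$. We take $R$ as known and write $\kappa=\min\{R,K\}$.

Exact recovery is known for SLFs of low rank [3]. For trained DGMs, covering arguments bound the error of the completed map [4]–[6], and [1] adapts this approach to UNNs. UNNs originate in imaging [7], [8]. Guarantees with about as many measurements as weights are known there for dense random measurement matrices [9], [10], which do not model point sensors.

A second line of work identifies deep networks from their input–output functions [11], [12]. For an analytic family with $n$ parameters, Sontag's principle reduces this to $2n+1$ generic inputs, or $n+1$ for a fixed target [13], [14]. Grohs and Trödler [15] add stability for tanh networks, and [16] gives rank tests for local identifiability of ReLU networks. The generic-input arguments draw each measurement location independently from a continuum. In SC the locations lie on a fixed grid and are shared by all emitters. Moreover, the network inputs are unknown and its outputs are mixed by an unknown matrix.

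We obtain the independence we need from the activations, through Ax's work on exponential functions [17], [18]. We combine it with equilibrium stresses, an idea from the global rigidity of frameworks [19], [20].

## III. Proposed Approach

### A. Architecture of the UNN

Fix integers $D_0\ge4$, $L\ge2$ and $k\ge4$. Put $D_\ell=2^\ell D_0$, $\mathcal G_\ell=\{0,\dots,D_\ell-1\}^2$ and $d=D_0^2$. The pixel grid is $\mathcal G_L$.

Bilinear upsampling $U$ acts along each axis by
$$(Ub)_{2i}=\tfrac14(b_{i-1}+3b_i),\qquad (Ub)_{2i+1}=\tfrac14(3b_i+b_{i+1}),$$
with the end values of $b$ repeated. A $3\times3$ filter $t$ acts by $(t*b)(x)=\sum_{\tau\in\{-1,0,1\}^2}t(\tau)b(x+\tau)$, with zero padding.

Emitter $r$ has a latent code $z_r\in\mathbb R^{\mathcal G_0}$, which is the single input channel $a^0_{r1}$. For $\ell\in[L]$ and $j\in[k]$, set
$$u^\ell_{rj}=\sum_i\theta^\ell_{ji}*Ua^{\ell-1}_{ri},\qquad a^\ell_{rj}=\log\big(1+e^{u^\ell_{rj}}\big),\tag{1}$$
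$$u^{L+1}_r=\sum_j\theta^{L+1}_j a^L_{rj},\qquad S_r=\operatorname{sigmoid}(u^{L+1}_r).\tag{2}$$
The $\theta^\ell_{ji}$ are $3\times3$ filters and the $\theta_j^{L+1}$ are scalars. There are $p=9k+9k^2(L-1)+k$ weights, shared by all emitters.

This follows the design of [1], with each block ordered as upsampling, convolution, activation. Softplus replaces ReLU, and normalization is omitted. The ReLU version of (1)–(2) is the limit obtained by multiplying $\theta^1$ by $\lambda$, dividing $\theta^{L+1}$ by $\lambda$ and letting $\lambda\to\infty$.

Collect the unknowns in $w=(\theta,Z,C)\in\mathbb R^n$, where $Z=(z_r)$ and $n=p+Rd+RK$. Two parameter vectors are *equivalent* if they differ by a permutation of emitters, permutations of channels within hidden layers, and a rescaling $(\theta^1,Z)\mapsto(\lambda\theta^1,Z/\lambda)$. Equivalent parameters give the same map.

### B. Well-Spread Layouts

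The *cell* of $y\in\mathcal G_\ell$ consists of the pixels $x$ with $\lfloor x/2^{L-\ell}\rfloor=y$. Let $N_\ell(y)$ be the number of sensors in it. Call $y$ *interior* if both coordinates lie in $[2,D_\ell-3]$. A superscript $\circ$ denotes the interior positions of a set. Define
$$\operatorname{cap}_\ell(y)=\min\{\kappa N_\ell(y),\,Rk/4\},\qquad P_\ell=Rd+9k-1+9k^2(\ell-1).$$
A sensor supplies $\kappa$ useful numbers, and a position holds $Rk$ neurons. The quantity $P_\ell$ counts the unknowns whose effect must pass through layer $\ell$.

**Definition 1.** The layout $\Omega$ is *well spread* if:

- **(C1)** $\operatorname{cap}_1(y)\ge\gamma:=\max\{R,\ 9,\ 3k/(D_0-2)^2\}$ for every $y\in\mathcal G_1$;
- **(C2)** $\sum_{y\in\mathcal G_\ell^\circ}\operatorname{cap}_\ell(y)>P_\ell$ for $2\le\ell\le L$;
- **(C3)** $\Omega^\circ$ meets all four residue classes modulo 2.

These conditions are checked by counting sensors. They also restrict the architecture: for example, they imply $Rk\ge36$ and $9k<4Rd$.

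### C. Objective Function and Recoverability

Let $w^\natural$ be the ground truth and $h(x)=\log(x+a_0)$ with $a_0>0$. The criterion of [1] is
$$\underset{w:\ C\ge0}{\text{minimize}}\ \big\|h(Y(w^\natural))-h(Y(w))\big\|_{\rm F}^2 .\tag{3}$$

Only neurons that influence a sensor matter. The *parents* of $x\in\mathcal G_\ell$ are the points of $\mathcal G_{\ell-1}$ in $\lfloor x/2\rfloor+\{-1,0,1\}^2$. Let $V_L=\Omega$, and let $V_{\ell-1}$ be the set of parents of $V_\ell$. The *hidden nodes* are the tuples $v=(\ell,r,j,x)$ with $\ell\in[L]$ and $x\in V_\ell$. The *output nodes* are the pairs $v=(x,r)$ with $x\in\Omega$. We write $u_v$ and $a_v$ for the values at a node, and put $e_v=e^{u_v}$.

Our first lemma says that, despite weight sharing, these values behave like independent variables in algebraic calculations.

**Lemma 1.** *On any open ball in $\mathbb R^n$, the coordinates of $w$, all $e_v$ and the hidden $a_v$ are algebraically independent over $\mathbb R$. All $u_v$ and the hidden $a_v$ are linearly independent over $\mathbb Q$ modulo constants.*

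Call a node *stressed* if, for generic $w$, no change of $w$ can cancel to first order the effect on $Y$ of perturbing that node's activation.

**Lemma 2.** *Let $\Omega$ be well spread and $N>N_\star=R+(p-1+Rd)/\kappa$. Then every node is stressed. For almost every $w$, the kernel of the Jacobian of $Y$ is spanned by the rescaling direction.*

These lemmas lead to the main result.

**Theorem 1.** *Consider the model (1)–(2).*

*(a) Let $\Omega$ be well spread and $N>N_\star$. For almost every $w^\natural$, every $w\in\mathbb R^n$ with $Y(w)=Y(w^\natural)$ is equivalent to $w^\natural$. In particular, when $C^\natural\ge0$, every optimal solution of (3) recovers the whole map, and recovers all SLFs and PSDs up to their order.*

*(b) Suppose that some layout satisfies the hypotheses of (a). Let $\Omega$ be any layout with $N<N_\star$. For almost every $w^\natural$, there are $w$ arbitrarily close to $w^\natural$ with $Y(w)=Y(w^\natural)$ and $\underline X(w)\ne\underline X(w^\natural)$. If $N<R+Rd/\kappa$, one can also require $\theta=\theta^\natural$.*

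The last statement bounds what training can achieve. Even a perfectly known decoder needs $R+Rd/\kappa$ sensors. Whenever a well-spread layout of size $\lfloor N_\star\rfloor+1$ exists, going without training therefore costs at most $(p-1)/\kappa+1$ extra sensors.

Recovery is also stable, with a constant that we do not estimate.

**Proposition 1.** *Let $\Omega$ be well spread and $N>N_\star$. For almost every $w^\natural$ with $C^\natural\ge0$, and every compact $\mathcal W\subset\{C\ge0\}$ containing $w^\natural$, there is $\Gamma<\infty$ with the following property. If the data in (3) are replaced by $h(Y(w^\natural))+\Delta$, every minimizer $\widehat w$ over $\mathcal W$ satisfies*
$$\|\underline X(\widehat w)-\underline X(w^\natural)\|_{\rm F}\le\Gamma\|\Delta\|_{\rm F}.$$

All proofs are in the supplementary material.

## IV. Examples

**The sizes used in [1].** Take a $64\times64$ grid with $D_0=4$, $L=4$, $k=6$, $R=6$ and $K=64$. Then $p=1032$, which is the count in [1] without its 48 normalization parameters. We have
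$$N_\star=193\tfrac56,\qquad \gamma=9,\qquad (P_2,P_3,P_4)=(473,797,1121).$$
Place 194 sensors at interior pixels in distinct cells of size $4\times4$. Put at least two in each cell of size $8\times8$, and use all four residue classes modulo 2. Conditions (C1) and (C3) hold.

At levels 2, 3 and 4, the numbers of occupied interior cells are at least $194-112$, $194-60$ and $194$. Each such cell has capacity 6, so the sums in (C2) are at least 492, 804 and 1164. Hence these 194 sensors determine a generic map, and no 193 sensors do.

**Random layouts.** Random placement attains the threshold in a regime where the weights far outnumber the latent variables.

**Proposition 2.** *There is an absolute constant $c$ with the following property. Let $L\ge3$, $0<\delta<1$,*
$$ck\le Rd\le\frac{k^2}{c\log(dL/\delta)},\qquad N_\star<N\le\tfrac12(D_L-4)^2 .$$
*Then $N$ interior pixels, drawn uniformly without replacement, are well spread with probability at least $1-\delta$.*

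**Image inpainting.** For $R=K=1$, SC is inpainting with an unknown gain, and $N_\star=p+d$. Thus $p+d+1$ well-spread pixels determine a generic image in the range of the decoder.

## V. Conclusion and Future Direction

For generic maps of a shared softplus decoder observed on a well-spread layout, counting unknowns gives the threshold for global recovery. The emitters divide the cost of the weights among themselves, up to the number of frequency bins.

The theorem does not decide the case $N=N_\star$ when $N_\star$ is an integer. It also does not cover ReLU, normalization layers, or a fitted model larger than the true one. Quantitative stability and efficient algorithms near the threshold remain open.

# Supplementary Material

## Appendix A. Linear Algebra of One Layer

Write $(t*Ub)(x)=\sum_y f_{x,y}(t)\,b(y)$. The linear form $f_{x,y}$ has rational coefficients and is nonzero exactly when $y$ is a parent of $x$. Each $y$ is a parent of at most 36 positions.

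In one dimension, the three forms at an interior point $x=2i+\varepsilon$ are the entries of $F_\varepsilon t$, where
$$F_0=\frac14\begin{pmatrix}3&1&0\\1&3&3\\0&0&1\end{pmatrix},\quad F_1=\frac14\begin{pmatrix}1&0&0\\3&3&1\\0&1&3\end{pmatrix},\quad H:=F_1F_0^{-1}=\frac18\begin{pmatrix}3&-1&3\\6&6&-10\\-1&3&15\end{pmatrix}.\tag{4}$$
In two dimensions the matrix is $F_{\varepsilon_1}\otimes F_{\varepsilon_2}$. We use three properties. The first two are preserved by tensor products, so we check them in one dimension.

**(P1)** *For each $x$, the nonzero forms $f_{x,y}$ are linearly independent.*

Both $F_0$ and $F_1$ are invertible. At $x=0$ the forms are $t_0+3t_1/4$ and $t_1/4$. At $x=1$ they are $t_{-1}+(3t_0+t_1)/4$ and $(t_0+3t_1)/4$. The other end is symmetric.

**(P2)** *The bilinear forms $(t,b)\mapsto(t*Ub)(x)$, $x\in\mathcal G_\ell$, are linearly independent.*

Suppose that $\sum_xq_x(t*Ub)(x)=0$. The coefficients of $t_1b_0$, $t_0b_0$, $t_{-1}b_0$ and $t_1b_1$ give
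$$3q_0+q_1=4q_0+3q_1+q_2=4q_1+3q_2+q_3=q_0+3q_1+3q_2+q_3=0 .$$
The first three equations give $(q_0,\dots,q_3)=(1,-3,5,-3)q_0$, and the last gives $q_0=0$. For $1\le i\le D_{\ell-1}-2$, the coefficients of $t_0b_i$ and $t_{-1}b_i$ then give $q_{2i+2}=q_{2i+3}=0$ in turn.

**(P3)** *Choose positions $x$ with distinct values of $\lfloor x/2\rfloor$. The square submatrix of $U$ with rows $x$ and columns $\lfloor x/2\rfloor$ is invertible.*

Its entries are nonnegative, its diagonal entries are at least $9/16$, and its row sums are at most 1. It is therefore strictly diagonally dominant.

The next lemma uses a standard argument for spaces of matrices of bounded rank; compare [21].

**Lemma 3.** *Let $\mathcal X\subset[R]\times\mathcal G_\ell$. Let $b_{ri}$, for $r\in[R]$ and $i\in[m]$, be arrays of independent variables over a field $\mathbb F\supset\mathbb R$. Define the patch matrix*
$$A_{(r,x),(i,\tau)}=(Ub_{ri})(x+\tau),\qquad (r,x)\in\mathcal X .$$
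*For every matrix $B$ over $\mathbb F$ with rows indexed by $\mathcal X$,*
$$\operatorname{rank}[B\ A]\ge\min\{\operatorname{rank}B+9m,\ |\mathcal X^\circ|/4\}.$$
*In particular, if $B$ is one column and $|\mathcal X^\circ|>36m$, then $At\in\operatorname{span}B$ implies $t=0$, over any extension field.*

*Proof.* If the rank is below $\operatorname{rank}B+9m$, then $B\beta+At=0$ for some $\beta$ and some $t=(t_1,\dots,t_m)$ with a nonzero filter $t_i$. Differentiate this equation in $b_{ri}(y)$ and multiply by any left null vector $q$ of $[B\ A]$. This gives
$$\sum_xq_{rx}f_{x,y}(t_i)=0\quad\text{for all }r,y .$$
Hence $\operatorname{rank}[B\ A]$ is at least the rank of the block diagonal matrix with one block $(f_{x,y}(t_i))$ per emitter.

Keep the interior rows in the most frequent residue class modulo 2. Within a block, they are distinct translates of one finitely supported array, which is nonzero by (4). Such translates are independent, because Laurent polynomials have no zero divisors. This gives the bound $|\mathcal X^\circ|/4$.

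In the last case, the rank is an integer and $\operatorname{rank}B\le1$, so the rank equals $\operatorname{rank}B+9m$. ∎

For the first layer we use the cross relations of blind channel identification [22]. Abbreviate $\theta^1_{j1}$ to $\theta_j$.

**Lemma 4.** *Let the entries of $\theta^1$ and $Z$ be independent variables, and put*
$$\Phi(\dot\theta,\dot Z)_{rj}=\dot\theta_j*Uz_r+\theta_j*U\dot z_r .$$
*The following hold over any extension field.*

*(i) If $\theta'_j*Uz'_r=\theta_j*Uz_r$ for all $r,j$, then $(\theta',Z')=(\lambda\theta,Z/\lambda)$ for some $\lambda\ne0$.*

*(ii) If $\Phi(\dot\theta,\dot Z)$ vanishes on a set of at least two channels, then for some $\lambda$ we have $\dot\theta_j=\lambda\theta_j$ on those channels and $\dot Z=-\lambda Z$.*

*(iii) If $R(D_0-2)^2>9$, the range of $\Phi$ contains no nonzero array of real constants.*

*Proof.* Let $b=Uz_1$. On the window $\{1,\dots,D_1-2\}^2$ we have $t*(t'*b)=(tt')*b$, where filters are multiplied as Laurent polynomials.

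A $5\times5$ filter $f$ is determined by $f*b$ on this window. To check this rank condition, specialize $z_1$ to the unit impulse at $(1,1)$. In one dimension $b=\frac14(0,1,3,3,1,0,\dots)$. The matrix $(b_{x+\tau})$ with $x=2,\dots,6$ and $\tau=2,\dots,-2$ is triangular with diagonal $1/4$. Its Kronecker square gives the claim.

In (i), commutativity gives $(\theta'_i\theta_j-\theta'_j\theta_i)*b=0$ on the window. Thus $\theta'_i\theta_j=\theta'_j\theta_i$. After multiplication by a monomial, the $\theta_j$ are generic polynomials of bidegree $(2,2)$, so they are pairwise coprime. It follows that $\theta'_j=\lambda\theta_j$ for all $j$. The map $z\mapsto\theta_j*Uz$ is injective, as we see by specializing $\theta_j$ to the identity filter and using (P3). Hence $\lambda Z'=Z$.

In (ii), the same argument gives $\theta_i\dot\theta_j=\theta_j\dot\theta_i$, and the conclusion follows in the same way.

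For (iii), let a real array $(\beta_1,\dots,\beta_k)$, split by channel, lie in the range of $\Phi$. Choose a preimage over $\mathbb R(\theta^1,Z)$. Substitute $\theta_1/2$ for $\theta_1$, and double the equations of channel 1. This shows that $(2\beta_1,\beta_2,\dots,\beta_k)$ is in the range, and so is $(\beta_1,0,\dots,0)$.

By (ii), $\beta_1=(t*Uz_r)_r$ for some filter $t$. Lemma 3 applies because $R|\mathcal G_1^\circ|=4R(D_0-2)^2>36$. It gives $t=0$, so $\beta_1=0$. The other channels are symmetric. ∎

Condition (C1) implies $R(D_0-2)^2\ge12$, so (iii) applies whenever a well-spread layout exists.

**Lemma 5.** *Let $S=(s_{xr})$ have $R$ columns and at least $R+1$ rows, with entries that are independent variables over $\mathbb F$. Let $\eta_{xr}\in\mathbb F$. If the vector $\big(\sum_r\eta_{xr}s_{xr}(1-s_{xr})\big)_x$ lies in the column span of $S$, then $\eta=0$.*

*Proof.* Append the vector to $S$ and take $R+1$ rows that include $x$. The determinant vanishes. Its coefficient of $s_{xr}^2$ is $\pm\eta_{xr}$ times a nonzero minor of $S$. ∎

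## Appendix B. Proof of Lemma 1

Let $\mathbb M$ be the fraction field of the real analytic functions on the ball. All derivations below are $\mathbb R$-linear. Let $\mathrm df$ denote the Kähler differential of $f\in\mathbb M$ over $\mathbb R$. The $\mathbb M$-linear functionals on the span of these differentials are exactly the derivations of $\mathbb M$.

For analytic $f$, put
$$\omega(f)=\mathrm d(e^f)/e^f-\mathrm df .$$
The map $\omega$ is $\mathbb Q$-linear and kills constants. It need not vanish, since Kähler differentials respect only algebraic identities. The following lemma is the core of Ax's argument [17], which we recall for completeness.

**Lemma 6.** *Let $w_1,\dots,w_n$ be any analytic coordinates on the ball. Let $f_1,\dots,f_m$ be analytic and linearly independent over $\mathbb Q$ modulo constants. Then the $\mathrm dw_i$ and the $\omega(f_j)$ are linearly independent over $\mathbb M$.*

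*Proof.* The map $\mathrm df\mapsto\nabla f$ kills every $\omega(f_j)$ and sends the $\mathrm dw_i$ to a basis. It therefore suffices to rule out a relation $\sum_j\alpha_j\omega(f_j)=0$. Take a shortest one, with one coefficient equal to 1.

For an ordinary partial derivative $\partial$, the Lie derivative $\alpha\,\mathrm df\mapsto\partial\alpha\,\mathrm df+\alpha\,\mathrm d(\partial f)$ kills each $\omega(f_j)$. Applying it gives a shorter relation, so all $\alpha_j$ are real constants.

Write $\alpha_j=\sum_im_{ji}\gamma_i$ with integers $m_{ji}$ and $\mathbb Q$-independent reals $\gamma_i$. With $E_i=\exp(\sum_jm_{ji}f_j)$, the relation takes the form
$$\sum_i\gamma_i\,\mathrm dE_i/E_i+\mathrm df=0 .$$
In characteristic zero, such a relation with $\mathbb Q$-independent constant coefficients forces every $E_i$ to be algebraic over the base field [18, Prop. 4]. Thus every $E_i$ is constant, contrary to the assumption on the $f_j$. ∎

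To prove Lemma 1, list the functions $u_v$ and $a_v$ layer by layer as $f_1,f_2,\dots$, with each hidden $a_v$ directly after $u_v$. Attach the generator $e_v$ to $u_v$ and the generator $a_v$ to $a_v$.

Suppose that $f_1,\dots,f_m$ are independent modulo constants. The field generated by $w$ and the first $m$ generators contains these $f_j$ and their exponentials. The differentials of its $n+m$ generators therefore span the $n+m$ independent forms of Lemma 6. So the generators are algebraically independent. It remains to show that $f_{m+1}$ can be added.

If $f_{m+1}=u_v$, all of $f_1,\dots,f_{m+1}$ are polynomials in these generators. The activations are distinct variables, and the preactivations are bilinear. Preactivations from different layers, emitters or channels share no monomial, and neither do distinct output preactivations. Those with the same hidden layer, emitter and channel are independent by (P2). Thus there is no relation.

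If $f_{m+1}=a_v$, exponentiating a relation would express a nonzero power of $1+e_v$ as a constant times a product of powers of the variables $e_{\bar v}$ and of factors $1+e_{\bar v}$ with $\bar v\ne v$. Unique factorization excludes this. The induction is complete. ∎

## Appendix C. Proof of Lemma 2

Put $g_v=e_v/(1+e_v)$ at hidden nodes and $s_v=e_v/(1+e_v)$ at output nodes. By Lemma 1,
$$\mathbb E=\mathbb R(w,g_v,a_v,s_v)$$
is a field of rational functions in the displayed variables. From now on, partial derivatives are formal derivatives in these variables. The generic rank of the Jacobian $J$ of $Y$ is its rank over $\mathbb E$.

**Step 1: Stresses.** The kernel of $J$ is identified with the solution space of
$$\dot u^\ell_{rj}=\sum_i\big(\dot\theta^\ell_{ji}*Ua^{\ell-1}_{ri}+\theta^\ell_{ji}*U\dot a^{\ell-1}_{ri}\big),\qquad \dot u^{L+1}_r=\sum_j\big(\dot\theta^{L+1}_ja^L_{rj}+\theta^{L+1}_j\dot a^L_{rj}\big),\tag{5}$$
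$$\dot a_v=g_v\dot u_v,\qquad \dot s_v=s_v(1-s_v)\dot u_v,\tag{6}$$
$$\dot SC^\top+S\dot C^\top=0 .\tag{7}$$
There is one equation (5) and one equation (6) per node. A *stress* is a left null vector of the coefficient matrix $\mathsf M$. By linear duality, a node is stressed exactly when some stress has a nonzero multiplier on its equation (6).

Let $W(\bar v,v)$ be the coefficient of $a_v$ in $u_{\bar v}$. Denote the multipliers of (5), (6) and (7) by $\mu_v$, $\nu_v$ and $\lambda\in\mathbb E^{N\times K}$. They satisfy
$$\mu_v=g_v\nu_v,\qquad \nu_v=\sum_{\bar v}\mu_{\bar v}W(\bar v,v)\qquad\text{at hidden nodes},$$
$$\mu_{xr}=s_{xr}(1-s_{xr})\nu_{xr},\qquad \nu_{xr}=-(\lambda C)_{xr},\qquad S^\top\lambda=0 .\tag{8}$$

Rescaling lies in $\ker J$, so the stresses form a space of dimension at least $NK-n+1$. Those with $\nu=0$ form a space of dimension $(N-R)(K-\kappa)$. The difference is at least $\kappa(N-N_\star)>0$. Hence some node is stressed, and by the recursion for $\nu$, so is some output node.

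Permuting emitters, or channels within a layer, is an automorphism of $\mathbb E$ that permutes the equations. Whether a node is stressed therefore depends only on its layer and position. Let $T_\ell\subset V_\ell$ be the set of stressed positions in layer $\ell$. By the recursion for $\nu$, the stressed output positions are exactly $T_L$.

By (8), each vector $(\nu_{xr})_x$ is orthogonal to the columns of $S$. Any $R$ rows of $S$ are independent, so $|T_L|\ge R+1$.

**Step 2: Stressed nodes cannot move.** Let $\xi$ be a vector over $\mathbb E$ that satisfies (7), satisfies (6) at stressed nodes, and satisfies (5) up to additive terms depending only on $\theta$. We claim that
$$\dot u_v=\dot a_v=0\ \text{ at stressed hidden nodes},\qquad \dot\theta^{L+1}=0 .\tag{9}$$
Apply $\partial=\partial/\partial g_v$ or $\partial/\partial a_v$ to these equations and pair with a stress $\sigma$. The terms containing $\partial\xi$ cancel, leaving $\sigma^\top(\partial\mathsf M)\xi=0$.

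The variable $g_v$ occurs in only one entry of $\mathsf M$. Thus $\nu_v\dot u_v=0$, and (6) gives the first claim. For $v=(L,r,j,x)$, the variable $a_v$ also occurs only once. Thus $\mu_{xr}\dot\theta_j^{L+1}=0$, which gives the second claim.

**Step 3: A cut inequality.** Delete (6) at the $m_0$ unstressed nodes. These equations occur in no linear dependence, so the new solution space has dimension $\dim\ker J+m_0$.

A solution is determined by $n+m_0$ coordinates: $\dot w$ and the unstressed $\dot a_v$ and $\dot s_v$. By (9), $\dot s_v=0$ at stressed sensors. Since $|T_L|>R$, equation (7) gives $\dot C=0$. The coordinates therefore satisfy the following constraints, which involve disjoint sets of variables.

- We have $\dot\theta^{L+1}=0$ and $\dot C=0$. This is a system of rank $k+RK$.
- At each of the $N_0=N-|T_L|$ unstressed sensors, the row of $\dot SC^\top$ vanishes. This has rank $\kappa$.
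- For each $\ell\in[L]$, the right side of (5) vanishes on $T_\ell$. The variables are $\dot\theta^\ell$ and the unstressed $\dot a^{\ell-1}$, or $\dot\theta^1$ and $\dot Z$ if $\ell=1$. Call the rank $\rho_\ell$.

Since $n-k-RK=P_L+1$, we obtain
$$\kappa N_0+\sum_{\ell=1}^L\rho_\ell\le P_L+1-\dim\ker J\le P_L .\tag{10}$$

**Step 4: Layers $\ell\ge2$.** Let $t$ be a filter of independent variables. Let $\pi_{\ell-1}$ be the rank of $(f_{x,y}(t))$ with $x\in T_\ell$ and $y\in V_{\ell-1}\setminus T_{\ell-1}$.

Specialize $\theta^\ell_{ji}$ to $t$ for $i=j$ and to zero otherwise. This cannot increase the rank. The constraint matrix splits into $k$ blocks $[B\ A]$ with $\operatorname{rank}B=R\pi_{\ell-1}$, so Lemma 3 gives
$$\rho_\ell\ge\min\{Rk\pi_{\ell-1}+9k^2,\ Rk|T_\ell^\circ|/4\}.\tag{11}$$

Call $y\notin T_{\ell-1}$ an *exit* if $y=\lfloor x/2\rfloor$ for some $x\in T_\ell$. Specializing $t$ to the identity filter and using (P3) shows that level $\ell-1$ has at most $\pi_{\ell-1}$ exits. We claim that
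$$Q_\ell:=\kappa N_0+Rk\sum_{i=\ell}^{L-1}\pi_i\ \ge\sum_{y\in\mathcal G_\ell\setminus T_\ell}\operatorname{cap}_\ell(y),\qquad \ell\in[L].\tag{12}$$
If all sensors in the cell of $y\notin T_\ell$ are unstressed, they contribute $\kappa N_\ell(y)$. Otherwise, repeatedly halving the position of a stressed sensor in that cell meets an exit at a level between $\ell$ and $L-1$. This exit contributes $Rk$. Different cells use different sensors and exits, which proves (12).

Suppose that $\rho_\ell<Rk\pi_{\ell-1}+9k^2$ for some $\ell\ge2$, and take the largest such $\ell$. By (11), (12) and (C2), the left side of (10) is at least
$$9k^2(L-\ell)+Q_\ell+\frac{Rk}4|T_\ell^\circ|\ \ge\ 9k^2(L-\ell)+\sum_{y\in\mathcal G_\ell^\circ}\operatorname{cap}_\ell(y)\ >\ P_L .$$
This is a contradiction. Consequently, (10) gives
$$Q_1+\rho_1\le P_1+1-\dim\ker J\le P_1 .\tag{13}$$

**Step 5: The first layer.** Let $m=|\mathcal G_1\setminus T_1|$. Specialize the first filter to the identity and the others to zero. By (P3) and Lemma 3,
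$$\rho_1\ge R(d-\lfloor m/4\rfloor)+(k-1)\min\{9,R|T_1^\circ|/4\}.$$
Also $Q_1\ge\gamma m$ by (12) and (C1). Since $\gamma\ge R$, inequality (13) yields
$$\gamma(m-\lfloor m/4\rfloor)+(k-1)\min\{9,R|T_1^\circ|/4\}\le9k-1 .\tag{14}$$

We have $(k-1)R/4\ge3\gamma/4$, because $k\ge4$ and $Rk/4\ge\gamma$. If the minimum in (14) were below 9, the left side would be at least
$$\tfrac34\gamma\,(m+|T_1^\circ|)\ge3\gamma(D_0-2)^2\ge9k .$$
So the minimum is 9, and $\gamma(m-\lfloor m/4\rfloor)\le8$. As $\gamma\ge9$, we get $m=0$.

Lemma 4(ii) now gives $\rho_1=P_1$. By (13), $\dim\ker J=1$ and $Q_1=0$. The latter says that all sensors are stressed and that no stressed position has an unstressed parent in a hidden layer. Hence every node is stressed. ∎

## Appendix D. Proof of Theorem 1

We first record two consequences of Definition 1, for $2\le\ell\le L$. Positions of occupied cells belong to $V_\ell$, and $P_\ell\ge9k^2+9k$. Thus (C2) gives
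$$R|V_\ell^\circ|>36k+36 .\tag{15}$$
Also, $V_\ell^\circ$ meets all four residue classes modulo 2. For $\ell=L$ this is (C3). For $\ell<L$, take an occupied interior position $y$. The set $V_\ell$ contains the $3\times3$ block around $y$, and hence the four interior positions $y'$ with $\lfloor y'/2\rfloor=\lfloor y/2\rfloor$.

### Part (a)

**Step 1: A second analytic solution.** We may assume $\theta^1\ne0$ and $Z\ne0$. Suppose that $w'$ is not equivalent to $w$ and $Y(w')=Y(w)$. We can arrange $\|Z'\|=\|Z\|$: rescale if $Z'\ne0$, and replace $(\theta'^1,Z')$ by $(0,Z)$ otherwise.

The set of such pairs $(w,w')$ is definable in the real exponential field. This structure is o-minimal and has definable choice and analytic cell decomposition [23], [24]. In particular, a definable set of positive measure contains a ball, and a definable function on a ball is analytic on a smaller ball.

If (a) fails, there is therefore an analytic map $w\mapsto w'$ on a ball such that $w'$ is never equivalent to $w$ and
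$$\Psi(w')=\Psi(w),\qquad \Psi(w):=(Y(w),\|Z\|^2).$$
By Lemma 2, $\Psi$ is generically an immersion. By the chain rule, $w\mapsto w'$ is then a diffeomorphism from a smaller ball onto an open set.

We work in the field $\mathbb M$ of this ball, and use primes for quantities evaluated at $w'$. Lemma 1 holds separately for both networks. Derivations of $\mathbb E$ extend to $\mathbb M$, since the characteristic is zero, and we use such extensions below.

**Step 2: The networks span the same rational space.** Let $\Lambda$ be the $\mathbb Q$-span of all $u_v$ and hidden $a_v$, modulo constants. Define $\Lambda'$ likewise. They have equal dimension by Lemma 1. To prove $\Lambda=\Lambda'$, take a $\mathbb Q$-linear map $\varphi:\Lambda+\Lambda'\to\mathbb Q$ that vanishes on $\Lambda'$. We show that it vanishes on $\Lambda$.

By Lemma 6, there is a derivation $\mathsf D$ of $\mathbb M$ with
$$\mathsf Dw'=0,\qquad \mathsf D(e^f)/e^f-\mathsf Df=\varphi(f)\quad(f\in\Lambda+\Lambda').$$
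Passing through the primed network in order shows that $\mathsf D$ kills all $u'_v$, $e'_v$ and $a'_v$. Hence $\mathsf DY=0$. Set
$$\dot w=\mathsf Dw,\qquad \dot u_v=\mathsf Du_v+\varphi(u_v),\qquad \dot a_v=\mathsf Da_v+\varphi(a_v),\qquad \dot s_v=\mathsf Ds_v .$$
These satisfy (6) and (7). They satisfy (5) with the added term
$$\beta_{\bar v}=\varphi(u_{\bar v})-\sum_vW(\bar v,v)\varphi(a_v),$$
where the sum is absent in layer 1. The term $\beta$ depends only on $\theta$.

This linear system has coefficients in $\mathbb E$ and a solution over $\mathbb M$. It therefore has a solution over $\mathbb E$, which we use from now on. All nodes are stressed, so (9) holds at every hidden node. We conclude that $\beta=0$ in each layer:

- At output nodes, $\dot u_{xr}=\beta_{xr}$. The first column of (7) and Lemma 5, with $\eta_{xr}=C_{1r}\beta_{xr}$, give $\beta_{xr}=0$.
- In channel $j$ of a layer $2\le\ell\le L$, we have $A\dot\theta^\ell_j+\beta^\ell_j=0$, where $A$ is the patch matrix of $a^{\ell-1}$. Lemma 3 and (15) give $\beta^\ell_j=0$.
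- In layer 1, $V_1=\mathcal G_1$ and the constant array $\beta^1$ lies in the range of $\Phi$. Lemma 4(iii) gives $\beta^1=0$.

For fixed $\bar v$, the nonzero $W(\bar v,v)$ are independent linear forms in $\theta$, by (P1) or (2). Every hidden node feeds some node of the next layer. Thus $\beta=0$ forces all $\varphi(u_v)$ and $\varphi(a_v)$ to vanish, and $\Lambda=\Lambda'$.

**Step 3: Hidden nodes agree up to sign and order.** Let $\partial_v=e_v\,\partial/\partial e_v$. Fix a hidden node of the primed network, with values $u',a',e',g'$. By Step 2, modulo constants,
$$u'=\sum_v(q_vu_v+\tilde q_va_v),\qquad a'=\sum_v(m_vu_v+\tilde m_va_v).$$
The coefficients are rational, and the terms with a tilde are absent at output nodes. Exponentiate, apply $\partial_v$, and use $e^{a'}=1+e'$. This gives
$$m_v+\tilde m_vg_v=g'\,(q_v+\tilde q_vg_v)\qquad\text{for every }v .$$

The function $g'$ is not constant. If $(q_v,\tilde q_v)\ne0$, then $v$ must be hidden and $g'$ is a Möbius function of $g_v$. By algebraic independence, there is exactly one such $v$. All four coefficients vanish at every other node.

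Thus $e'$ is a Möbius function of $e_v$, and suitable powers of $e'$ and $1+e'$ are constants times Laurent monomials in $e_v$ and $1+e_v$. The Möbius map must permute $\{0,-1,\infty\}$. Of these six maps, only $e_v$ and $1/e_v$ are positive for $e_v>0$.

Distinct primed nodes give distinct $v$, by Lemma 1. We obtain a bijection $v\mapsto v'$ of the hidden nodes with
$$(u'_{v'},a'_{v'})=(u_v,a_v)\quad\text{or}\quad(u'_{v'},a'_{v'})=(-u_v,\ a_v-u_v).\tag{16}$$
In the second case we call $v$ *flipped*.

**Step 4: The emitters separate.** By Step 2, the entries of $S'$ are algebraic over the field generated by the $e_v$. Hence $\partial/\partial C_{1r}$ kills $S'$. Applying it to $SC^\top=S'C'^\top$ shows that column $r$ of $S$ lies in the column span of $S'$. Therefore $S'=SM$ for an invertible matrix $M$, which is algebraic over the same field.

For any node $v$,
$$\partial_vS'=(\partial_vS)M+S\,\partial_vM .$$
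The matrix $\partial_vS$ has at most one nonzero row. Delete that row, leaving at least $R+1$ rows. The entries of $\partial_vS'$ have the form $\eta_{xr}s'_{xr}(1-s'_{xr})$. Here $\eta_{xr}\in\mathbb Q$ if $v$ is an output node, and $\eta_{xr}\in\mathbb R(g'_{v'})$ if $v$ is hidden.

Lemma 5 for the primed network shows that $\partial_vS'$ vanishes on the remaining rows. So $\partial_vM=0$ for every $v$, and $M$ is a real constant matrix.

If $M_{rr'}\ne0$, apply $\partial_{(x,r)}$ to $s'_{xr'}=\sum_is_{xi}M_{ir'}$. For some rational $q$,
$$q\,s'_{xr'}(1-s'_{xr'})=M_{rr'}\,s_{xr}(1-s_{xr}).$$
Comparing coefficients gives $M_{rr'}=1$ and $M_{ir'}=0$ for $i\ne r$. Thus $M$ is a permutation matrix. After relabeling the primed emitters, $S'=S$ and $C'=C$, and the output preactivations agree.

**Step 5: The layers agree.** We descend from $\ell=L+1$ to $\ell=2$. Assume that the preactivations agree in layer $\ell$, and that the bijection is the identity on hidden layers of index at least $\ell$.

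Fix a node $v$ in layer $\ell-1$ and let $\partial=\partial/\partial a_v$. This derivation kills the unprimed preactivations in layers below $\ell$. By (16), among the primed activations in those layers, it sends $a'_{v'}$ to 1 and the others to 0. Differentiating the equality of preactivations in channel $j$ of layer $\ell$ gives
$$W_j(\cdot,v)=W'_j(\cdot,v')+A'\,\partial\theta'^\ell_j .\tag{17}$$
Here $A'$ is the primed patch matrix, and $W'_j(\cdot,v')=0$ if $v'$ is not in layer $\ell-1$.

For $\ell\le L$, delete the at most 36 rows where the left side is nonzero. Lemma 3 and (15), with $B=W'_j(\cdot,v')$, give $\partial\theta'^\ell_j=0$. For $\ell=L+1$, the matrix $A'$ is instead the $RN\times k$ matrix of independent primed activations. Each of the two other columns in (17) has at most one nonzero entry, and $RN-2\ge k$, so the same conclusion holds. Therefore
$$W(\bar v,v)=W'(\bar v,v')\qquad\text{for all }\bar v\text{ in layer }\ell .\tag{18}$$

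Some $W(\bar v,v)$ is nonzero, so the bijection preserves layer $\ell-1$. By (16) and (18),
$$\sum_{v\text{ flipped}}W(\bar v,v)\,u_v=0 .$$
The nonzero $W(\bar v,v)$ are independent linear forms in $\theta^\ell$. The $u_v$ are nonzero polynomials in other variables. Hence no node of layer $\ell-1$ is flipped.

It remains to show that the bijection is a single permutation of channels. For $\ell=L+1$, equation (18) says that it preserves emitter and position and matches the output weights. These weights are distinct, so the claim follows.

For $\ell\le L$, consider an interior node of channel 1 in residue class $\varepsilon\in\{0,1\}^2$. Such nodes exist for every $\varepsilon$. Let $\mathbf f_\varepsilon$ be its vector of $9k$ incoming weights, indexed by two offsets and an input channel. By (4),
$$\mathbf f_{10}=H_1\mathbf f_{00},\qquad \mathbf f_{01}=H_2\mathbf f_{00},\qquad H_1=H\otimes I_3\otimes I_k,\quad H_2=I_3\otimes H\otimes I_k .$$
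The same holds with primes. By (18), each $\mathbf f'_\varepsilon$ is a rearrangement of $\mathbf f_\varepsilon$. Write $\mathbf f'_{00}=\Pi\mathbf f_{00}$ with a permutation matrix $\Pi$. The entries of $\mathbf f_{00}$ are independent over $\mathbb Q$, so $H_i\Pi$ and $H_i$ have the same rows for $i=1,2$.

The rows of $H_1$ containing $15/8$ carry the three distinct values $(-1,3,15)/8$ along a line on which only the first offset varies. Thus $\Pi$ preserves the first offset and permutes these lines. The matrix $H_2$ gives the same conclusion for the second offset. So $\Pi$ fixes both offsets and applies one channel permutation throughout.

Relabel the primed channels of layer $\ell-1$ so that $\Pi=I$. The filters entering channel 1 now agree. For any $v$, choose $\bar v$ in channel 1 with $W(\bar v,v)\ne0$. Equation (18) becomes $W(\bar v,v)=W(\bar v,v')$, and (P1) forces $v'=v$. Then (18) at interior nodes gives $\theta'^\ell=\theta^\ell$. This completes the induction.

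Finally, $u'^1=u^1$ on $\mathcal G_1$. By Lemma 4(i), $(\theta'^1,Z')$ is a rescaling of $(\theta^1,Z)$. So $w'$ is equivalent to $w$ at generic points of the ball, contrary to Step 1. ∎

### Part (b)

By Lemma 2, applied to a layout satisfying (a), the Jacobian of $\underline X$ generically has only the rescaling direction in its kernel.

For any layout, $Y$ is an $N\times K$ matrix of rank at most $R$. Such matrices form a variety of dimension at most $\kappa N+R(K-\kappa)$. Hence $N<N_\star$ implies
$$\operatorname{rank}J\le\kappa N+R(K-\kappa)<n-1 .$$
Near a generic point, the constant rank theorem shows that the level set of $Y$ is a manifold of dimension at least two. It has a tangent direction outside the kernel of the Jacobian of $\underline X$. Moving within the level set in that direction changes the map.

With $\theta$ fixed, $(Z,C)\mapsto\underline X$ is generically an immersion. If $N<R+Rd/\kappa$, the rank bound above is less than $Rd+RK$, and the same argument applies. ∎

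## Appendix E. Proofs of the Propositions

**Proposition 1.** We use a standard compactness argument; compare [15]. Take $w^\natural$ for which Theorem 1(a) holds and $\Psi$ is an immersion. We claim that, for some $\Gamma_0$,
$$\|\underline X(w)-\underline X(w^\natural)\|\le\Gamma_0\|Y(w)-Y(w^\natural)\|\qquad(w\in\mathcal W).$$

Otherwise there are $w_i\in\mathcal W$ violating this with $\Gamma_0=i$. A subsequence converges to a point with readings $Y(w^\natural)$, which is equivalent to $w^\natural$. After applying a fixed equivalence and then rescaling, we may assume $w_i\to w^\natural$ and $\|Z_i\|=\|Z^\natural\|$. These operations change neither $\underline X$ nor $Y$.

Since $\Psi$ is an immersion, $\|w_i-w^\natural\|=O(\|Y(w_i)-Y(w^\natural)\|)$. This is a contradiction, because $\underline X$ is locally Lipschitz.

Optimality gives $\|h(Y(\widehat w))-h(Y(w^\natural))\|\le2\|\Delta\|$. The function $h$ is bi-Lipschitz on bounded subsets of $[0,\infty)$, and the result follows. ∎

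**Proposition 2.** Let $q=9k^2/\kappa$, and take $c$ large. Then
$$N>(L-1)q,\qquad q\ge9c\,(R/\kappa)\,d\log(dL/\delta),\qquad k\ge c^2 .$$
We use Chernoff bounds, which also hold for sampling without replacement.

For (C1), note that $\gamma\le9R\le Rk/4$. Since $L\ge3$, each level-1 cell contains at least a fraction $1/(16d)$ of the interior pixels. Its expected number of sensors is at least $q/(16d)$. With probability at least $1-\delta/3$, all $4d$ cells therefore contain at least $9R/\kappa$ sensors.

Condition (C3) fails with probability at most $4(3/4)^N\le\delta/3$. Condition (C2) holds for $\ell=L$ because $\kappa N>P_L$.

For $2\le\ell<L$, reveal the first $\lfloor\ell q\rfloor$ sensors in order. Each raises the sum in (C2) by $\kappa$, unless it lands in a non-interior cell or in a cell that already holds at least $\lfloor Rk/(4\kappa)\rfloor$ sensors.

The expected number of sensors of the first kind is at most
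$$\ell q\,\big(1-(1-2^{-\ell})^2\big)\le7q/8 .$$
At any time, at most $72\ell k/R$ cells are of the second kind, and at least $D_L^2/4$ interior pixels are free. The next sensor therefore lands in such a cell with conditional probability at most $288\ell k/(4^\ell Rd)$. The number of these sensors is dominated by a binomial variable of mean at most $72q/c$.

Except with probability $2e^{-c'q}$, for an absolute constant $c'>0$, the two kinds together number at most $0.95q$. The sum in (C2) is then at least
$$\kappa(\ell q-1-0.95q)=9k^2(\ell-1)+0.45k^2-\kappa>P_\ell .$$
A union bound over $\ell$ costs at most $\delta/3$. ∎
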